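# A Least Squares Analysis of a Gradient Flow for Semidefinite Programming, with a Correction at Singular Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the existence, rank preservation and convergence theorem of Orsi, Mahony and Moore for their gradient flow for semidefinite programming, under their assumptions of independent constraints and compact sublevel sets. Three examples show that the theorem is false as printed for some rank-deficient initial conditions. A corrected theorem is given a short proof based on one orthogonal projection and one linear differential equation. It yields all the original conclusions when the closure of the trajectory contains no singular point, and hence for almost all right-hand sides of the constraints. A separate, less elementary argument yields them for every positive definite initial condition, and shows that such a trajectory converges to the optimal set.

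**Key Words.** Dynamical systems, Semidefinite programming, Gradient flow, Singular points.

**AMS Classification.** 90C22, 34A36, 37N40.

## 1. Introduction

Differential equations that solve constrained optimization problems have a long history; see Tanabe (1980) and Helmke and Moore (1994). Orsi, Mahony and Moore (1999), referred to below as OMM, introduced such an equation for semidefinite programming. Their main result, Theorem 4.3, asserts that its solutions exist uniquely for all time, keep their rank, decrease the cost and approach the equilibria. The proof, which is the only one we know, builds on the orbit structure of the matrices of fixed rank, the Fibre Theorem, a Riemannian metric, and a rule for continuing solutions through singular points.

Singular points are a known obstacle for flows of this kind. Quan and Cai (2012) discuss the breakdown of gradient projection when constraint gradients become dependent. Hauswirth et al. (2018) show that projected flows on irregular sets may have no solution or several. On diagonal problems the OMM flow is the affine scaling flow, studied under degeneracy by Adler and Monteiro (1991). Convergence to optimality is delicate in the semidefinite case, where a related primal–dual trajectory can have a non-optimal limit (Muramatsu and Vanderbei, 1999).

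Our first aim is a simple proof. The multipliers in the flow solve a least squares problem. They may be unbounded near a singular point, but the residual is bounded, and only the residual enters the equation. With this observation, one trace identity and elementary theory of differential equations suffice (Theorem 4.1).

Our second aim is to determine what is true at singular points. **The theorem of OMM cannot be proved in its printed generality, because it is false.** Existence, uniqueness and convergence to the equilibria each fail in an example satisfying all its hypotheses. We prove all its conclusions when the closure of the trajectory avoids the singular points (Corollary 4.2), and when the initial condition is positive definite (Theorem 6.1). In the second case the trajectory converges to the optimal set, which confirms a belief stated without proof in Section 5 of OMM.

Several ingredients are borrowed. Gradient projection is classical, and so is the preservation of rank by congruence (Helmke and Moore, 1994). The linear equation (4.2) appears in Section 7 of OMM as a numerical device. OMM also use Sard's theorem, and our version uses the factorized regularity condition of Boumal et al. (2018). Section 6 adapts the characteristic exponents of Kurdyka et al. (2000) and is related in spirit to the local potential functions of Tsuchiya (1991).

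Section 2 states the problem and Section 3 rewrites the vector field. The short proof is in Section 4. Section 5 gives the counterexamples, Section 6 treats positive definite initial conditions, and Section 7 concludes.

## 2. Problem Formulation

This section recalls the flow and the claims made for it. For $n\times n$ matrices write

$$\langle P,Q\rangle=\operatorname{tr}(P^TQ),\qquad \|P\|^2=\langle P,P\rangle,\qquad \{P,Q\}=PQ+Q^TP^T.$$

The problem is to minimize $\Phi(X)=\operatorname{tr}(A_0X)$ over

$$\mathcal M=\{X=X^T\ge0 \mid \operatorname{tr}(A_iX)=c_i,\ i=1,\dots,m\}.$$

The following is assumed throughout.

**Assumption 2.1.** The matrices $A_0,\dots,A_m$ are symmetric, $A_1,\dots,A_m$ are linearly independent, and $\Phi$ has compact sublevel sets in $\mathcal M$.

OMM also assume that some $xx^T$ is feasible. We do not need this.

**Definition 2.2.** A symmetric matrix $X$ is a *singular point* if $A_1X,\dots,A_mX$ are linearly dependent.

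This is Definition 3.2 of OMM without Kronecker products. A positive definite matrix is never a singular point. At a non-singular point the equations

$$\sum_{j=1}^m\operatorname{tr}(A_iA_jX^2)\,d_j=-\operatorname{tr}(A_iA_0X^2),\qquad i=1,\dots,m, \tag{2.1}$$

have a Gram matrix of independent vectors as coefficient matrix, and so determine $d$. The flow is

$$\dot X=-ZX^2-X^2Z,\qquad Z=A_0+\sum_{i=1}^m d_iA_i. \tag{2.2}$$

When a solution reaches a singular point, OMM assign it the limit of its earlier velocities and assert that it crosses instantaneously. We call this the *limit rule*. Put

$$\mathcal E=\Big\{X\in\mathcal M \;\Big|\; \Big(A_0+\sum_{i=1}^m d_iA_i\Big)X=0\text{ for some }d\in\mathbb R^m\Big\}.$$

**Claim 2.3** (OMM, Theorem 4.3). *For a non-singular initial condition $X_0\in\mathcal M$:*

(i) *There is a unique solution for all $t\ge0$, and it stays in $\mathcal M$.*

(ii) *Its rank is constant.*

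(iii) *The set of equilibria is $\mathcal E$.*

(iv) *The cost decreases monotonically, and the solution converges to a connected component of $\mathcal E$.*

## 3. The Geometry of the Vector Field

In this section the vector field is expressed through a projection.

**Definition 3.1.** For symmetric $X$, let $G(X)$ be the orthogonal projection of $A_0X$ onto the orthogonal complement of $\operatorname{span}(A_1X,\dots,A_mX)$.

Equations (2.1) are the normal equations of this projection. Hence $G=ZX$, and (2.2) reads

$$\dot X=-\{G(X),X\}. \tag{3.1}$$

The map $G$ is defined at singular points too, and $G(X)=0$ at $X\in\mathcal M$ exactly when $X\in\mathcal E$. It is smooth on the open set of non-singular points. It is Borel, being continuous on each set where the span has a fixed dimension. Finally, $\|G(X)\|\le\|A_0X\|$.

For symmetric $B$ and $X$ and arbitrary $\Delta$,

$$\operatorname{tr}(B\{\Delta,X\})=2\langle BX,\Delta\rangle. \tag{3.2}$$

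Taking $\Delta=G$ gives

$$\operatorname{tr}(A_i\{G,X\})=0\quad(i=1,\dots,m),\qquad \operatorname{tr}(A_0\{G,X\})=2\|G\|^2. \tag{3.3}$$

A *solution* will mean a locally Lipschitz curve of symmetric matrices satisfying (3.1) almost everywhere. This includes the curves of OMM that cross singular points instantaneously, since the velocity on a null set of times is immaterial. The limit rule assigns no velocity to a singular point independently of the path, so there we read Claim 2.3(iii) as a statement about the field (3.1).

**Remark 3.2.** The gradient formula of OMM (their Theorem 4.1) is not needed below, but it also follows. Their metric pairs $\{\Delta_1,X\}$ and $\{\Delta_2,X\}$ to give $2\langle\Delta_1,\Delta_2\rangle$ when $\Delta_1$ is orthogonal to the kernel of $\Delta\mapsto\{\Delta,X\}$. By (3.2) with $B=Z$, the matrix $G$ is orthogonal to this kernel, and $2\langle G,\Delta\rangle=\operatorname{tr}(A_0\{\Delta,X\})$ whenever $\{\Delta,X\}$ is tangent to the constraints. By (3.3), $\{G,X\}$ is itself tangent, so it is the gradient.

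## 4. Gradient Flow

This section proves the corrected theorem and deduces Claim 2.3 away from singular points.

**Theorem 4.1.** *Let Assumption 2.1 hold, let $X_0\in\mathcal M$ be non-singular, and consider solutions with $X(0)=X_0$.*

(i) *There is a solution consisting of non-singular points on an interval $[0,t_*)$, and every solution agrees with it there. Either $t_*=\infty$, or $X(t)$ tends as $t\uparrow t_*$ to a singular point with the same rank as $X_0$.*

(ii) *Every solution, whether or not it meets singular points, stays in $\mathcal M$ and has constant rank.*

(iii) *The equilibria of (3.1) in $\mathcal M$ are exactly the points of $\mathcal E$.*

(iv) *Along every solution, $\frac{d}{dt}\Phi=-2\|G\|^2$ almost everywhere. A solution defined for all $t\ge0$ converges to its limit set, which is compact and connected. For each limit point $X_*$ there are times $s_k\to\infty$ with $X(s_k)\to X_*$ and $G(X(s_k))\to0$. In particular, every non-singular limit point lies in $\mathcal E$.*

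*Proof.* Along any solution, (3.3) gives

$$\frac{d}{dt}\operatorname{tr}(A_iX)=0\quad(i=1,\dots,m),\qquad \frac{d}{dt}\Phi(X)=-2\|G\|^2. \tag{4.1}$$

Let $S(t)$ be the fundamental matrix of the linear equation

$$\dot S=-G(X(t))\,S,\qquad S(0)=I, \tag{4.2}$$

whose coefficient is measurable and locally bounded. Both $X$ and $SX_0S^T$ solve the linear equation $\dot Y=-\{G(X(t)),Y\}$ with $Y(0)=X_0$. Therefore $X=SX_0S^T$ with $S$ invertible, and with (4.1) this proves (ii). The solution thus stays in a compact sublevel set, so $X$ and $G$ are bounded along it.

For (i), take the unique maximal solution of the smooth equation (3.1) on the open set of non-singular points. If $t_*<\infty$, then (4.2) has a bounded coefficient on $[0,t_*)$, so $S$ has an invertible limit $S_*$. Hence $X(t)\to S_*X_0S_*^T$. This limit has the rank of $X_0$, and it is a singular point by maximality.

For (iii), the last identity in (3.3) shows that $\{G,X\}=0$ if and only if $G=0$.

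For (iv), any bounded continuous curve on $[0,\infty)$ converges to its limit set, which is compact and connected. Let $X(t_k)\to X_*$ with $t_k\to\infty$. By (4.1), $\int_0^\infty\|G\|^2dt<\infty$, so $\int_{t_k}^{t_k+1}\|G\|\,dt\to0$. We can therefore choose $s_k\in[t_k,t_k+1]$ with $G(X(s_k))\to0$. Since $\|\dot X\|\le2\|X\|\|G\|$, also $X(s_k)\to X_*$. If $X_*$ is non-singular, continuity gives $G(X_*)=0$. □

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, Claim 2.3 holds whenever the closure of $\{X(t)\mid 0\le t<t_*\}$ contains no singular point. For fixed $A_1,\dots,A_m$ and almost every $c\in\mathbb R^m$, the set $\mathcal M$ contains no singular point at all.*

*Proof.* In the first case $t_*=\infty$ and the limit set is a connected subset of $\mathcal E$.

For the second assertion, consider the map $V\mapsto(\operatorname{tr}(A_iVV^T))_{i=1}^m$ on $\mathbb R^{n\times n}$, whose components have gradients $2A_iV$. Since $BVV^T=0$ implies $BV=0$, a singular point $VV^T\in\mathcal M$ makes $c$ a critical value. By Sard's theorem, the critical values of a smooth map have measure zero. □

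**Remark 4.3.** Theorem 4.1 also gives a version of Claim 2.3 for all data satisfying Assumption 2.1. Stop each trajectory at its first singular point, and count singular points as equilibria. The equilibria are then the $X\in\mathcal M$ with $\sum_{i=0}^m d_iA_iX=0$ for some $(d_0,\dots,d_m)\ne0$. With this set in place of $\mathcal E$, all four conclusions hold.

## 5. Behaviour at Singular Points

This section shows that Claim 2.3 is false in general. In each example $m=n-1$, $A_1=I$, $c_1=1$ and the other $c_i$ vanish. Thus $\mathcal M$ is compact. The matrices $A_i$ are specified by their quadratic forms.

Let $X=xx^T$ be feasible, so that $\|x\|=1$. Then $X$ is singular exactly when the vectors $A_1x,\dots,A_mx$ are dependent. Moreover $G(X)=gx^T$, where $g$ is the projection of $A_0x$ onto their orthogonal complement, and $X$ solves (3.1) if $\dot x=-g$. At a non-singular point the feasible vectors form a curve, with unit tangent $\nu$ say, and

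$$\dot x=-(\nu^TA_0x)\,\nu. \tag{5.1}$$

This is steepest descent of $\frac12x^TA_0x$ along the curve.

**Example 5.1** (Existence fails). Let $n=4$ and

$$x^TA_0x=2x_1x_2,\qquad x^TA_2x=x_1x_4-x_2^2,\qquad x^TA_3x=x_2x_4-x_3^2.$$

Near $e_1$, the feasible vectors are the normalizations $x(u)$ of $(1,u^2,u^3,u^4)$ for small real $u$. They form a cusp. For $u\neq0$ the vectors $A_2x$ and $A_3x$ are nonzero and orthogonal to $x$, and only $A_3x$ has a nonzero third entry. So these points are non-singular.

As $u\downarrow0$, both $\nu$ and $A_0x$ tend to $e_2$. By (5.1), a solution starting at $x(u_0)$, with $u_0>0$ small, reaches $e_1$ at a finite time $t_*$. Its limiting velocity is

$$\dot X=-(e_1e_2^T+e_2e_1^T)\ne0.$$

This is also the value of the field (3.1) at $e_1e_1^T$, because $A_ie_1\perp e_2$ for $i=1,2,3$. In particular $e_1e_1^T\notin\mathcal E$.

The cost at $x(u)$ is $2u^2/(1+u^4+u^6+u^8)$, so $e_1e_1^T$ is a strict local minimum among feasible matrices of rank one. Every continuous feasible continuation with rank one and non-increasing cost is therefore constant. The constant curve obeys neither (3.1) nor the limit rule. Hence no solution with the properties in Claim 2.3 exists beyond $t_*$.

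**Example 5.2** (Uniqueness fails). In Example 5.1, replace the last form by $x^TA_3x=x_4^2-x_3^2$. Near $e_1$ the feasible vectors form two smooth arcs, the normalizations of $(1,u,\pm u^2,u^2)$. As before, points with $u\ne0$ are non-singular. Both arcs have tangent $e_2$ at $e_1$.

A solution starting on one arc at a small $u_0>0$ reaches $e_1$ in finite time with velocity $-e_2$. It can then follow (5.1) along the part $u<0$ of either arc. The two resulting curves $X(t)$ are distinct and continuously differentiable. Each crosses the singular point instantaneously and obeys the limit rule.

**Example 5.3** (Convergence to $\mathcal E$ fails). Let $n=3$ and

$$x^TA_0x=2x_1x_2+x_3^2,\qquad x^TA_2x=2x_2x_3.$$

The vectors $x=(\cos\theta,0,\sin\theta)$ with $0<\theta<\pi/2$ are feasible and non-singular. On them (5.1) becomes $\dot\theta=-\sin\theta\cos\theta$. The solution exists for all time, never meets a singular point, and has cost $\sin^2\theta\to0$.

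However, no point of $\mathcal E$ has $|\Phi|<1$. Suppose that $X\in\mathcal M$, $|\Phi(X)|<1$ and $ZX=0$, where

$$Z=\begin{pmatrix}d_1&1&0\\1&d_1&d_2\\0&d_2&1+d_1\end{pmatrix}.$$

Taking the trace of $ZX$ gives $d_1=-\Phi(X)$, so the leading $2\times2$ block of $Z$ is invertible. Hence $X=xx^T$ with $Zx=0$ and $x_2x_3=0$. If $x_2=0$, the third row gives $x_3=0$. Thus $x_3=0$ in either case, and the first two rows give $x=0$, a contradiction. The solution therefore does not approach $\mathcal E$.

All three examples satisfy the hypotheses of OMM, and all are strictly feasible. The positive definite matrix

$$\frac1{13}\begin{pmatrix}9&0&0&2\\0&2&0&1\\0&0&1&0\\2&1&0&1\end{pmatrix}$$

is feasible in the first two, and $I/3$ is feasible in the third.

## 6. Further Analysis

A positive definite trajectory never meets a singular point, but it may have singular limit points. The field need not be continuous there, and Example 5.3 shows that the Lyapunov argument of OMM does not decide whether such points lie in $\mathcal E$. This section settles the remaining case. Nothing in Section 4 depends on it.

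**Theorem 6.1.** *Let Assumption 2.1 hold and let $X_0\in\mathcal M$ be positive definite. Then Claim 2.3 holds. Moreover, $X(t)$ converges to the set of minimizers of $\Phi$ on $\mathcal M$, which is a convex subset of $\mathcal E$.*

We use two standard facts of real algebraic geometry (Bochnak et al., 1998).

- *Curve selection.* Each point in the closure of a semi-algebraic set is the limit, as $s\downarrow0$, of a continuous semi-algebraic curve in the set.
- *Puiseux expansion.* For small $s>0$, a semi-algebraic function $f(s)$ is a convergent Puiseux series. Consequently $sf'(s)\to0$ if $f$ is bounded. If $f>0$, then $sf'(s)/f(s)$ and $\log f(s)/\log s$ both tend to the leading exponent of $f$.

Fix $\phi\in\mathbb R$ and put $h=\Phi-\phi$. On the set $\mathcal P$ of positive definite $X\in\mathcal M$ with $0<h(X)<1$, define

$$\Gamma=\frac{G}{h},\qquad L=\frac{\log X}{\log h}.$$

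**Lemma 6.2.** *Let $X_k\in\mathcal P$, $h(X_k)\to0$ and $\Gamma(X_k)\to\Gamma_*$. Then $\Gamma_*\ne0$. If also $L(X_k)\to L_*$, then $\langle L_*,\Gamma_*\rangle=1$.*

*Proof.* Write $X_k=U_k\Lambda_kU_k^T$ with $U_k$ orthogonal and $\Lambda_k$ diagonal. Pass to a subsequence with $(U_k,\Lambda_k)\to(U_*,\Lambda_*)$.

The triples $(U,\Lambda,\Gamma(X))$ with $X=U\Lambda U^T\in\mathcal P$ form a semi-algebraic set. Select a curve in it that tends to $(U_*,\Lambda_*,\Gamma_*)$ as $s\downarrow0$. Along this curve $h\to0$, so $h$ has a leading exponent $p>0$. The diagonal entries $\lambda_j$ of $\Lambda$ have leading exponents $p\beta_j$, where $\beta_j=\lim\log\lambda_j/\log h$.

We have $X'=\{\Delta,X\}$ with $\Delta=U'U^T+\frac12U\Lambda'\Lambda^{-1}U^T$. The curve is feasible, so $h'=\operatorname{tr}(ZX')=2\langle G,\Delta\rangle$ by (3.2). Hence $sh'/h=\langle 2s\Delta,\Gamma\rangle$. Letting $s\downarrow0$ and dividing by $p$ gives

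$$1=\langle U_*\operatorname{diag}(\beta)U_*^T,\Gamma_*\rangle. \tag{6.1}$$

Thus $\Gamma_*\neq0$.

If $L(X_k)\to L_*$, then $L_*=U_*\operatorname{diag}(b)U_*^T$, where $b_j$ is the limit of $\log\lambda_j/\log h$ along the sequence. Choose rationals $b_j^-<b_j<b_j^+$. The conditions $h^{b_j^+}\le\lambda_j\le h^{b_j^-}$ are semi-algebraic and hold for large $k$, so they may be imposed before the curve is selected. Then (6.1) holds with $\beta_j\in[b_j^-,b_j^+]$. Letting $b_j^\pm\to b_j$ completes the proof. □

*Proof of Theorem 6.1.* By Theorem 4.1, the solution is unique, exists for all time and remains positive definite. Let $\phi=\lim\Phi(X(t))$. We shall find times $t_k\to\infty$ at which

$$G_k\to0,\qquad Z_k\ge-\varepsilon_kI,\qquad\varepsilon_k\to0. \tag{6.2}$$

This is immediate if $\liminf\|Z\|=0$. So suppose that $\|Z\|\ge\delta>0$ for large $t$. Then

$$\|G\|\ge\delta\lambda_{\min}(X)>0, \tag{6.3}$$

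so $h$ decreases strictly to zero and $\tau=-\log h$ can be used as time. With primes denoting $d/d\tau$, we have $X'=-\{\Gamma,X\}/(2\|\Gamma\|^2)$. Applying (3.2) with $B=X^{-1}\log X$, and setting $q=\|L\|^2=\|\log X\|^2/\tau^2$, gives

$$\tfrac12\big(\|\log X\|^2\big)'=\tau\frac{\langle L,\Gamma\rangle}{\|\Gamma\|^2},\qquad \tfrac12\tau q'=\frac{\langle L,\Gamma\rangle}{\|\Gamma\|^2}-\|L\|^2. \tag{6.4}$$

*Step 1: $q$ does not tend to zero.* If it did, then eventually $\|L\|\le\frac12$. This gives $\lambda_{\min}(X)\ge h^{1/2}$, and so $\|\Gamma\|\ge\delta e^{\tau/2}$ by (6.3). The first derivative in (6.4) would be integrable, making $\log X$ bounded. By (6.3), $\|G\|$ would be bounded away from zero, contradicting $\int\|G\|^2dt<\infty$.

*Step 2: alignment of $\Gamma$ and $L$.* Choose $0<\eta<\limsup q$. There are $\tau_k\to\infty$ at which $q>\eta$ and $\tau q'>-1/k$. Otherwise, for some $k$ and all large $\tau$, the inequality $q>\eta$ would imply $q'\le-1/(k\tau)$. Then $q$ would eventually stay at or below $\eta$.

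At these times, (6.4) and the Cauchy–Schwarz inequality give $\|L\|\|\Gamma\|\le1+o(1)$. Since $\|L\|^2>\eta$, a subsequence has $\Gamma\to\Gamma_*$. By Lemma 6.2, $\Gamma_*\ne0$, so a further subsequence has $L\to L_*$. The lemma now gives

$$1=\langle L_*,\Gamma_*\rangle\le\|L_*\|\|\Gamma_*\|\le1.$$

Hence $\Gamma_*=\kappa L_*$ for some $\kappa>0$. Also $G_k=h\Gamma\to0$.

*Step 3: the sign of $Z_k$.* Pass to a subsequence on which orthonormal eigenbases of the $X_k$ converge, and let $z_{ij}$ be the entries of $Z_k$ in these bases. Step 2 says that

$$\frac{z_{ij}\lambda_j}{h}\to\begin{cases}\kappa b_j,&i=j,\\0,&i\ne j,\end{cases}\qquad\text{where } b_j=\lim\frac{\log\lambda_j}{\log h}.$$

Here $b_j\ge0$ because $X$ is bounded. If $b_j=0$, then $h/\lambda_j\to0$, so the $j$th row and column of $(z_{ij})$ tend to zero.

On the remaining indices, the matrix $(z_{ij}\sqrt{\lambda_i\lambda_j}/h)$ tends to a positive diagonal matrix. Indeed, the square of an off-diagonal entry is $(z_{ij}\lambda_j/h)(z_{ji}\lambda_i/h)\to0$. That block of $(z_{ij})$ is therefore positive definite for large $k$, which proves (6.2).

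*Step 4: optimality.* For every $Y\in\mathcal M$,

$$\operatorname{tr}(Z_kY)=\operatorname{tr}(G_k)+\Phi(Y)-\Phi(X_k)\to\Phi(Y)-\phi.$$

Taking $Y=X_0>0$ and using (6.2) shows that the $Z_k$ are bounded. A subsequence converges to some $Z_*=A_0+\sum d_iA_i\ge0$, and $\operatorname{tr}(Z_*Y)=\Phi(Y)-\phi$ on $\mathcal M$.

It follows that $\phi$ is the minimum of $\Phi$, and that every minimizer $Y$ satisfies $Z_*Y=0$. The minimizers thus form a convex subset of $\mathcal E$, which contains the limit set of $X(t)$. □

## 7. Conclusion

Writing the OMM flow in terms of a least squares residual reduces its basic analysis to a trace identity and a linear differential equation. Under Assumption 2.1, the original theorem holds for trajectories whose closure avoids the singular points, and for all positive definite trajectories. The latter converge to the optimal set. For other rank-deficient trajectories the original statement can fail, and Theorem 4.1 replaces it. We have not determined whether a positive definite trajectory always converges to a single point when the minimizer is not unique.

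## References

1. Adler, I., and Monteiro, R. D. C. (1991). Limiting behavior of the affine scaling continuous trajectories for linear programming problems, Mathematical Programming 50:29–51.
2. Bochnak, J., Coste, M., and Roy, M.-F. (1998). Real Algebraic Geometry, Springer-Verlag, Berlin.
3. Boumal, N., Voroninski, V., and Bandeira, A. S. (2018). Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs, arXiv:1804.02008.
4. Hauswirth, A., Bolognani, S., and Dörfler, F. (2018). Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization, arXiv:1809.04831.
5. Helmke, U., and Moore, J. B. (1994). Optimization and Dynamical Systems, Springer-Verlag, London.
6. Kurdyka, K., Mostowski, T., and Parusiński, A. (2000). Proof of the gradient conjecture of R. Thom, Annals of Mathematics 152:763–792.
7. Muramatsu, M., and Vanderbei, R. J. (1999). Primal-dual affine-scaling algorithms fail for semidefinite programming, Mathematics of Operations Research 24:149–175.
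8. Orsi, R. J., Mahony, R. E., and Moore, J. B. (1999). A dynamical systems analysis of semidefinite programming with application to quadratic optimization with pure quadratic equality constraints, Applied Mathematics & Optimization 40:191–210.
9. Quan, Q., and Cai, K.-Y. (2012). A new continuous-time equality-constrained optimization method to avoid singularity, arXiv:1209.5218.
10. Tanabe, K. (1980). A geometric method in nonlinear programming, Journal of Optimization Theory and Applications 30:181–210.
11. Tsuchiya, T. (1991). Global convergence of the affine scaling methods for degenerate linear programming problems, Mathematical Programming 52:377–404.
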